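\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,bm,enumerate,framed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ppn}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rmk}[lem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\hbT}{\widehat{\bm{T}}}
\newcommand{\sT}{{\mathsf t}}
\newcommand{\op}{\textup{op}}
\newcommand{\F}{\textup{F}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\uS}{\underline{S}}
\newcommand{\mse}{\mathsf{MSE}}
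\newcommand{\odd}{\mathsf{odd}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\iso}{\mathsf{iso}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\Sym}{\mathsf{Sym}}
\def\<{\langle}
\def\>{\rangle}

\title[Low-degree thresholds for tensor completion]{Low-degree thresholds for tensor completion\\ from chosen and random entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Montanari and Sun gave a spectral algorithm that completes a random overcomplete three-tensor of rank $r$ and dimension $d$ from about $rd^{3/2}$ uniformly sampled entries. We ask how far this sample size can be reduced, by a better estimator or by a better choice of what to observe. We answer the question for estimators that are polynomials in the data of degree up to a small power of $d$. The tensor is symmetric, has fixed order $k\ge3$, and has $r\le d^{k/2-\epsilon}$ independent gaussian components. Observations are noiseless, and thresholds are determined up to factors $d^{\epsilon}$.

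Our main result concerns arbitrary linear measurements, fixed in advance. For the best choice of measurements the threshold is $r\max\{r,d\}$, and it is attained by reading entries. Thus in the overcomplete regime every non-adaptive design needs about $r^2$ measurements, although the tensor has only $rd$ parameters. For uniformly sampled entries we show that the threshold is $rd^{k/2}$, which is the value suggested by Montanari and Sun. Both lower bounds follow from an inequality for polynomials of a sum of independent random vectors.
\end{abstract}

\maketitle

\section{Introduction}

A tensor is often too large to be measured in full, and one hopes to infer it from a small part by exploiting low rank. A basic model for this problem is the symmetric tensor
\begin{equation}\label{e:model}
\bT=\sum_{s\le r}a_s^{\otimes k}\in(\R^d)^{\otimes k},
\end{equation}
where $k\ge3$ is fixed and the components $a_1,\dots,a_r$ are independent random vectors. The tensor is called \emph{overcomplete} if $r\ge d$. It is described by $rd$ parameters, but the known efficient methods for completing it from random entries use far more than $rd$ observations when $r$ is large.

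Montanari and Sun \cite{MS18} gave two spectral algorithms. The first unfolds the tensor, and uses about $rd^{k/2}$ random entries under rank and incoherence conditions. The second contracts a three-tensor with itself, and uses about $rd^{3/2}$ random entries for $d\le r\ll d^{3/2}$. They suggested that $rd^{k/2}$ may be optimal for polynomial-time methods.

There are two possible sources for the gap between $rd$ and $rd^{k/2}$. One is that the entries are scattered at random. The other is the difficulty of separating many components, wherever one looks. This paper measures the two costs separately, for estimators that are low-degree polynomials in the observations.

\subsection{Related work}

\subsubsection*{Random entries}
Barak and Moitra \cite{BM16} reached sample size about $rd^{3/2}$ for random three-tensors by a sum-of-squares relaxation. Exact completion at this sample size was obtained by Potechin and Steurer \cite{PS17} for orthogonal components. Kivva and Potechin \cite{KP20} obtained it for random asymmetric components, and extended it to about $rd^{k/2}$ entries at order $k$. Without a limit on computation, order $d\log d$ entries determine a generic tensor of bounded rank \cite{HT24}.

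\subsubsection*{Chosen entries}
When the rank is small, choosing the entries makes the sample size nearly linear in $d$ \cite{KS13,Zha19,HKI23,HIKW24}. For example, Haselby, Karnik and Iwen \cite{HKI23} complete an incoherent, nondegenerate three-tensor of rank $r\le d$ from $O(rd\log^2r)$ adaptively chosen entries. These methods learn a small part of the tensor and then extend along fibers or slices. Their guarantees concern $r\le d$.

\subsubsection*{Computational lower bounds}
Barak and Moitra \cite{BM16} gave evidence for the exponent $3/2$ of $d$ through a connection with refuting random constraint satisfaction problems. Lower bounds for estimation by low-degree polynomials were developed by Schramm and Wein \cite{SW22}, for models with independent noise. The closest work to ours is that of Wein \cite{Wei23}. He considers a fully observed tensor whose components are random sign vectors, one of them slightly enlarged. He proves that low-degree polynomials can estimate that component when $r\ll d^{k/2}$, and cannot when $r\gg d^{k/2}$. Our results concern mainly ranks below this threshold, where the obstacle is the number of observations. We know of no earlier lower bound of order $r^2$ for arbitrary designs, or of order $rd^{k/2}$ for random entries, in the model \eqref{e:model}.

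\subsection{Main contributions}

In this summary the components are gaussian, $r\le d^{k/2-\epsilon}$, and factors $d^\epsilon$ are ignored. The lower bounds apply to polynomials of degree up to $d^c$, for some $c=c(k,\epsilon)>0$. The upper bounds use polynomials of constant degree that can be evaluated in polynomial time.

\subsubsection*{Arbitrary measurements}
Suppose that we may observe any $n$ linear functionals of $\bT$, chosen before seeing the data. We show that if $n\ll r^2$, then low-degree polynomials estimate $\bT$ hardly better than linear regression does (Theorem~\ref{t:linear}). No assumption is made on the functionals. The threshold for the best design is
\begin{equation}\label{e:threshold}
n\approx r\max\{r,d\}
\end{equation}
(Theorem~\ref{t:design}). A good design therefore closes the gap to the parameter count when $r\le d$, and no design closes it when $r\gg d$. The rank limit $r\ll d^{3/2}$ of \cite{MS18} is the point at which $r^2$ reaches the total number of entries.

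The same inequality is sharp when only part of the tensor is wanted. For $k=3$, predicting one specified entry takes about $r^{4/3}$ other entries (Corollary~\ref{c:block}).

\subsubsection*{Uniformly sampled entries}
For random entries we show that the threshold is $n\approx rd^{k/2}$ (Theorem~\ref{t:uniform}). This establishes the low-degree version of the suggestion in \cite{MS18}, including the linear dependence on the rank. Comparing with \eqref{e:threshold}, random sampling costs a factor $d^{k/2}/\max\{r,d\}$.

These are unconditional statements about a class of estimators. They are not lower bounds for all polynomial-time algorithms, and they do not cover adaptive measurements (Remark~\ref{r:scope}).

\subsection{Organization of the paper}
Section~\ref{s:prelim} defines the model and the estimators. Sections~\ref{s:design} and~\ref{s:uniform} state the results for chosen measurements and for random entries. Section~\ref{s:sums} states the inequality behind both lower bounds. Proofs are in the appendices.

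\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}
We write $[d]=\{1,\dots,d\}$, and $a^u=a_{u_1}\cdots a_{u_k}$ for $a\in\R^d$ and $u\in[d]^k$. The euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\op$. For a real random variable, $\|\cdot\|_q$ is the $L^q$ norm. The semidefinite order is $\preceq$. For an $n\times n$ matrix $\Lambda\succeq0$ and $v\in(\R^n)^{\otimes m}$ we put
\[
\|v\|_\Lambda^2=\<v,\Lambda^{\otimes m}v\>.
\]
The letter $C$ denotes a constant that depends only on $k$, unless stated otherwise, and may change from line to line. We always assume $d\ge k$.

\subsection{Random tensor model}

\begin{ass}\label{a:model}
The tensor $\bT$ is given by \eqref{e:model}. The $rd$ coordinates of $a_1,\dots,a_r$ are independent, and are either all standard gaussian or all uniform on $\{-1,1\}$.
\end{ass}

For $k=3$, after rescaling the components by $d^{-1/2}$, both cases satisfy \cite[Assumption~2]{MS18}. We write $a$ for a generic component. Let
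\[
\UU=\{u\in[d]^k:u_1<\dots<u_k\}.
\]
The entries $\bT_u$ with $u\in\UU$ are centered and uncorrelated, with variance $r$. Together with their permutations they account for all but a fraction $O(1/d)$ of $\E\|\bT-\E\bT\|_\F^2$. We measure the error on these entries. Entries with repeated indices may still be observed.

\subsection{Polynomial estimators}
Given observations $Y$, a degree $D\ge1$ and a nonempty set $\VV\subseteq\UU$, define, following \cite{SW22},
\[
\mse_D(\VV)=\frac1{r|\VV|}\sum_{u\in\VV}\ \inf_{\deg f\le D}\E\big[(f(Y)-\bT_u)^2\big],
\qquad \mse_D=\mse_D(\UU).
\]
The zero estimator has error one. The design is held fixed in this definition, so the coefficients of $f$ may depend on it in any way. For example, both algorithms of \cite{MS18} become polynomial estimators if the spectral projection is replaced by a fixed polynomial of the corresponding matrix and its transpose.

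\begin{rmk}\label{r:scope}
Algebraic methods can outperform polynomials on noiseless data. For example, a rank-one sign tensor can be completed from nearly linearly many random entries by solving linear equations modulo two; see the discussion in \cite{SZ23}. Our lower bounds say nothing about such methods. They do remain valid when independent noise with finite moments is added to $Y$. Indeed, averaging an estimator over the noise raises neither its degree nor its error.
\end{rmk}

\section{Completion from chosen measurements}\label{s:design}

A \emph{design} of size $n\ge1$ is a list of deterministic tensors $\bm M_1,\dots,\bm M_n$, and the observations are $Y_i=\<\bm M_i,\bT\>$. A set of entries is a special case. Random designs independent of $\bT$ are covered by conditioning. We first describe the estimator used in all our upper bounds, and then state the lower bounds that it matches. Proofs are in Appendices~\ref{x:design} and~\ref{x:networks}.

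\subsection{Completion algorithm}
A \emph{network} is a connected simple graph $H$ with $h\ge2$ vertices and $k$ additional half-edges, called legs, such that every vertex has degree $k$ when legs are counted. The following estimator is a polynomial of degree $h$. It is in the tradition of the tensor network estimators of \cite{HSSS16,MW19,Wei23}.

\begin{framed}
\begin{alg}\label{alg}
\textbf{Completion by network contraction.} Input: a target $u\in\UU$, a network $H$, disjoint nonempty sets $J_e\subseteq[d]\setminus\{u_1,\dots,u_k\}$ indexed by the edges of $H$, the entries of $\bT$ in a set $\ee\subseteq[d]^k$, and a sampling rate $\delta$ (equal to one for chosen entries).
\begin{enumerate}[1.]
\item \emph{Labeling.} Label the legs by $u_1,\dots,u_k$. For $i\in\prod_eJ_e$, label each edge $e$ by $i_e$. Let $i(v)\in[d]^k$ list the labels at the vertex $v$, in a fixed order.
\item \emph{Contraction.} Return
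\[
\hbT_u=\frac1{\prod_e|J_e|}\sum_{i}\prod_{v}\frac{\bT_{i(v)}\Ind{i(v)\in\ee}}{\delta}\,.
\]
\end{enumerate}
\end{alg}
\end{framed}

\subsection{Lower bound and threshold}
Let $m_0=2$ for even $k$, and $m_0=3$ for odd $k$.

\begin{thm}\label{t:linear}
Let $\bT$ satisfy Assumption~\ref{a:model}. There is a constant $C=C(k)$ with the following property. For every design of size $n$, every $D\ge1$ with $r\ge CD^{2k+6}\sqrt n$, and every nonempty $\VV\subseteq\UU$,
\begin{equation}\label{e:linear}
\mse_D(\VV)\ge\mse_1(\VV)-\frac{Cr}{|\VV|^{1/2}}\bigg(\frac{D^{k+2}\sqrt n}{r}\bigg)^{m_0},
\qquad
\mse_1(\VV)\ge1-\frac n{|\VV|}\,.
\end{equation}
\end{thm}

One may always assume $n\le d^k$. Hence if $r\ge d^{k/2+\epsilon}$, the theorem applies to every design when $D$ is a small power of $d$, and it gives $\mse_D\ge\mse_1-o(1)$. For smaller ranks it leads to the following threshold.

\begin{thm}\label{t:design}
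Let $\bT$ satisfy Assumption~\ref{a:model} with gaussian components, and fix $\epsilon>0$. There are $c>0$ and $D_0$, depending only on $k$ and $\epsilon$, such that the following hold for all large $d$ and all $1\le r\le d^{k/2-\epsilon}$.
\begin{enumerate}[a.]
\item Every design of size $n\le d^{-\epsilon}r\max\{r,d\}$ has $\mse_D\ge1-d^{-c}$ for all $D\le d^c$.
\item There is a set of at most $d^\epsilon r\max\{r,d\}$ entries for which $\mse_{D_0}\le d^{-c}$. Algorithm~\ref{alg} achieves this bound in polynomial time.
\end{enumerate}
\end{thm}

The requirement $n\gtrsim r^2$ is not an information-theoretic one: a standard dimension count shows that $rd+1$ generic linear measurements determine $\bT$ almost surely. The design in part~(b) reads a bounded number of cubes of side about $r^{2/k}$, and about $r$ further entries for each index in $[d]$. The use of a core and slices follows the pattern of \cite{Zha19,HKI23}.

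The dependence on $|\VV|$ in \eqref{e:linear} is also sharp for $k=3$.

\begin{cor}\label{c:block}
Let $\bT$ satisfy Assumption~\ref{a:model} with $k=3$. Let $3\le d_0\le\min\{d,r^{2/3}\}$ and $\VV=\UU\cap[d_0]^3$. Every set of $n$ entries outside $[d_0]^3$ has
\[
\mse_D(\VV)\ge1-\frac{CD^{24}n}{d_0r^{4/3}}\qquad\text{for all }D\ge1.
\]
Conversely, if $\alpha\ge1$ and $d\ge d_0+6\alpha r^{2/3}$, some set of at most $12\alpha^2d_0r^{4/3}$ entries outside $[d_0]^3$ has $\mse_3(\VV)\le63/\alpha$.
\end{cor}

The case $d_0=3$ is the prediction of the single entry $\bT_{123}$.

\section{Completion from random entries}\label{s:uniform}

Now let each $u\in[d]^k$ belong to the revealed set $\ee$ independently with probability $\delta=n/d^k$. Then $\mse_D$ is a function of $\ee$, and we bound its mean. Proofs are in Appendices~\ref{x:uniform} and~\ref{x:networks}.

\begin{thm}\label{t:uniform}
Let $\bT$ satisfy Assumption~\ref{a:model}, with $r\le d^k$.
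\begin{enumerate}[a.]
\item There is $C=C(k)$ such that, for all $d\ge C$ and all $D\ge1$,
\begin{equation}\label{e:uniform}
\E\,\mse_D\ge(1-\delta)^{k!}-(D\log d)^C\frac n{rd^{k/2}}-\frac Cd\,.
\end{equation}
This holds even if the coefficients of the estimator may depend on all the magnitudes $|a_{s,i}|$.
\item Fix $\epsilon>0$. There are $D_0$ and $C_0$, depending only on $k$ and $\epsilon$, such that for all large $d$ and all $n\ge rd^{k/2+\epsilon}$, Algorithm~\ref{alg} achieves
\[
\E\,\mse_{D_0}\le C_0\bigg(\frac{rd^{k/2}}n+\frac1d\bigg).
\]
\end{enumerate}
\end{thm}

The term $(1-\delta)^{k!}$ is the error of the estimator that copies the revealed entries, using symmetry, and guesses zero elsewhere. Part~(a) says that below $rd^{k/2}$ essentially nothing more is learned. Part~(b) is included to show that the same class of estimators attains the threshold. As noted above, this sample size is already achieved in closely related settings by \cite{BM16,MS18,KP20}.

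\section{Polynomials of a sum of independent vectors}\label{s:sums}

In both problems the observation is a sum of $r$ independent vectors, one for each component. Its coordinates are dependent and there is no independent noise. The next theorem bounds the correlation between a polynomial of such a sum and a function of one summand.

For a random variable $y$ and a random vector $X\in\R^n$, with all moments finite, define symmetric tensors $\kappa_m(y;X)\in(\R^n)^{\otimes m}$ by the identity of formal power series
\begin{equation}\label{e:kappa}
\frac{\E[ye^{\<\xi,X\>}]}{\E[e^{\<\xi,X\>}]}=\sum_{m\ge0}\<\kappa_m(y;X),\xi^{\otimes m}\>.
\end{equation}
The entries of $\kappa_m(y;X)$ are the joint cumulants of $(y,X_{i_1},\dots,X_{i_m})$, divided by $m!$. If $y$ is a vector, $\kappa_m(y;X)$ denotes the matrix with one such row for each coordinate of $y$.

Let $X_1,\dots,X_r\in\R^n$ be independent and centered, with all moments finite, and let $Y=\sum_sX_s$. Fix $D\ge1$ and $\beta>0$. Choose disjoint \emph{groups} $I(j,i)\subseteq[r]$ for $1\le i\le j\le D$; there are at most $D^2$ of them. For each group $I$ put
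\[
\Sigma_I=\sum_{s\in I}\E[X_sX_s^\sT],\qquad
K^I_m=\Sigma_I^{-1}\sum_{s\in I}\kappa_m(X_s;X_s).
\]
Define $\Lambda_{D+1}=\beta\,\mathrm{Id}$ and, for $j=D,\dots,1$,
\begin{equation}\label{e:recursion}
\Lambda_j=\Lambda_{j+1}+\sum_{i\le j}\sum_{m=2}^D(3D)^{2(m-1)}\,
K^{I(j,i)}_m\,\Lambda_{j+1}^{\otimes m}\,\big(K^{I(j,i)}_m\big)^\sT .
\end{equation}

\begin{thm}\label{t:sums}
Suppose that $\Sigma_I\succeq\beta^{-1}\mathrm{Id}$ for every group $I$. Let $t\le r$, and let $y$ be centered, with all moments finite, and such that $(y,X_t)$ is independent of $(X_s)_{s\ne t}$. Then every polynomial $f$ of degree at most $D$ satisfies
\[
\big|\E[yf(Y)]\big|\le2\|f(Y)\|_2\sum_{m=1}^D\|\kappa_m(y;X_t)\|_{\Lambda_1}.
\]
\end{thm}

The proof recovers the mean derivatives of $f$ from the top degree downward. This idea is due to Wein \cite{Wei23}, who eliminates monomials one at a time in the Fourier basis of the hypercube. An arbitrary design has no such basis, and it may allow some functions of the components to be estimated well. The matrices $\Lambda_j$ absorb these directions. For Theorem~\ref{t:linear} we bound only their Frobenius norms, which hypercontractivity controls for every design. For Theorem~\ref{t:uniform} we bound the traces of their diagonal blocks. There the use of fresh groups at each step supplies the independence that we need.

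\appendix

\section{Standard inequalities}\label{x:standard}

We use Bessel's inequality in the following form. If $v$ is a random vector with $\E[vv^\sT]\preceq\mathrm{Id}$, then $\|\E[\phi v]\|\le\|\phi\|_2$ for every $\phi\in L^2$.

\begin{ppn}[hypercontractivity; see {\cite[Chapters 9 and 11]{OD14}}]\label{p:hyper}
If $p$ is a polynomial of degree at most $\ell$ in independent standard gaussians or uniform signs, then $\|p\|_q\le(q-1)^{\ell/2}\|p\|_2$ for all $q\ge2$.
\end{ppn}

Let $z=z(a)$ be a vector of polynomials of degree at most $k$. By the triangle inequality, $\|z\|^2$ has $L^q$ norm at most $(2q)^k\E\|z\|^2$ for $q\ge1$. Markov's inequality with $q=(\log d)^2$ gives
\begin{equation}\label{e:tail}
\P\big(\|z\|^2>L\,\E\|z\|^2\big)\le e^{-(\log d)^2},\qquad L=e\,2^k(\log d)^{2k}.
\end{equation}

\begin{ppn}[matrix Chernoff {\cite[Theorem 1.1]{Tro12}}]\label{p:chernoff}
Let $Z_s$ be independent $q\times q$ matrices with $0\preceq Z_s\preceq R\,\mathrm{Id}$ and $\sum_s\E Z_s\succeq\mu\,\mathrm{Id}$. Then $\sum_sZ_s\succeq\frac23\mu\,\mathrm{Id}$ with probability at least $1-qe^{-\mu/(18R)}$.
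\end{ppn}

\begin{ppn}[\cite{Wor81,Bol88}]\label{p:graphs}
For each $k\ge3$ there is $c_k>0$ such that, for every large even $h$, some $k$-regular, $k$-connected simple graph on $h$ vertices has at least $c_kj$ edges leaving every set of $j\le h/2$ vertices.
\end{ppn}

In such a graph, at least $k$ edges leave every nonempty proper set of vertices.

Finally we record two consequences of \eqref{e:kappa} for centered $y$. Clearing the denominator and comparing coefficients gives the classical cumulant expansion (cf.\ \cite{Bar86}): for every polynomial $p$,
\begin{equation}\label{e:stein}
\E[yp(X)]=\sum_{m\ge1}\big\<\kappa_m(y;X),\E\nabla^mp(X)\big\>.
\end{equation}
Expanding the reciprocal of the denominator as a geometric series gives
\begin{equation}\label{e:compositions}
\kappa_m(y;X)=\sum_{l_0+\dots+l_j=m}\frac{(-1)^j}{l_0!\cdots l_j!}
\Sym\Big(\E[yX^{\otimes l_0}]\otimes\E[X^{\otimes l_1}]\otimes\dots\otimes\E[X^{\otimes l_j}]\Big).
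\end{equation}
The sum is over the $2^{m-1}$ compositions of $m$ into positive parts, and $\Sym$ is the orthogonal projection onto symmetric tensors.

\section{Sums of independent vectors}\label{x:sums}

\begin{proof}[Proof of Theorem~\ref{t:sums}]
Put $G_m=\E\nabla^mf(Y)$, which vanishes for $m>D$, and let
\[
\gamma_m=\|G_m\|_{\Lambda_m^{-1}}.
\]
We show by downward induction that $\gamma_j\le2\|f(Y)\|_2$ for $1\le j\le D$.

Fix $j$. For $i\le j$ let $\Xi_i=\Sigma_I^{-1}\sum_{s\in I}X_s$, where $I=I(j,i)$. Apply \eqref{e:stein} to each $X_s$ with $s\in I$, conditionally on the other summands. For any polynomial $p$, and any polynomial $\phi$ in the summands outside $I$, this gives
\[
\E[\phi\,p(Y)\,\Xi_i]=\sum_{m\ge1}K^I_m\,\E[\phi\,\nabla^mp(Y)].
\]
The groups are disjoint, so we may use this for $i=1,\dots,j$ in turn. We obtain
\begin{equation}\label{e:triangular}
\E[f(Y)\,\Xi_1\otimes\dots\otimes\Xi_j]
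=\sum_{m_1,\dots,m_j\ge1}\Big(K^{I(j,1)}_{m_1}\otimes\dots\otimes K^{I(j,j)}_{m_j}\Big)G_{m_1+\dots+m_j}.
\end{equation}
Since $K_1^I=\mathrm{Id}$, the term with $m_1=\dots=m_j=1$ is $G_j$. We bound all the other terms in the norm $\|\cdot\|_{\Lambda_j^{-1}}$.

The vectors $\Xi_i$ are independent, and $\E[\Xi_i\Xi_i^\sT]=\Sigma_{I(j,i)}^{-1}\preceq\beta\,\mathrm{Id}\preceq\Lambda_j$. By Bessel's inequality, the left side of \eqref{e:triangular} has norm at most $\|f(Y)\|_2$.

Next take a term with $m=m_1+\dots+m_j\in(j,D]$. We have $\Lambda_m\preceq\Lambda_{j+1}$. Hence \eqref{e:recursion} gives, for $I=I(j,i)$ and $1\le l\le D$,
\[
K_l^I\Lambda_m^{\otimes l}(K_l^I)^\sT\preceq(3D)^{-2(l-1)}\Lambda_j,
\quad\text{that is,}\quad
\big\|\Lambda_j^{-1/2}K^I_l(\Lambda_m^{1/2})^{\otimes l}\big\|_\op\le(3D)^{1-l}.
\]
Operator norms multiply under tensor products, so the term has norm at most $(3D)^{j-m}\gamma_m$. There are $\binom{m-1}{j-1}\le D^{m-j}$ terms with a given $m$. Therefore
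\[
\gamma_j\le\|f(Y)\|_2+\sum_{m=j+1}^D3^{j-m}\gamma_m\le2\|f(Y)\|_2,
\]
which completes the induction.

Finally, apply \eqref{e:stein} to $(y,X_t)$, conditionally on the other summands. This gives $\E[yf(Y)]=\sum_{m=1}^D\<\kappa_m(y;X_t),G_m\>$. Since $\Lambda_1\succeq\Lambda_m$, we have $\|G_m\|_{\Lambda_1^{-1}}\le\gamma_m$. The theorem follows by the Cauchy--Schwarz inequality.
\end{proof}

\section{Lower bounds for chosen measurements}\label{x:design}

\subsection{A bound on cumulant matrices}
The following estimate does not depend on the number of measurements or on their form.

\begin{lem}\label{l:frobenius}
Let $x=x(a)$ be a vector of orthonormal polynomials of degree at most $k$. Let $y=y(a)$ be a vector of centered polynomials with $\E[yy^\sT]\preceq\mathrm{Id}$. For every $\Lambda\succeq0$ and $m\ge1$, the matrix $K=\kappa_m(y;x)$ satisfies
\[
\|K\Lambda^{\otimes m}K^\sT\|_\F\le\big(4(2m)^k\|\Lambda\|_\F\big)^m.
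\]
\end{lem}

\begin{proof}
Let $z=\Lambda^{1/2}x$ and $W=\kappa_m(y;z)$, so that $K\Lambda^{\otimes m}K^\sT=WW^\sT$. Then $\|WW^\sT\|_\F$ is the square of the Schatten $4$-norm of $W$.

Let $a'$ be an independent copy of $a$, and put $\Gamma=\<z(a),z(a')\>$. This is a polynomial of degree at most $2k$, and $\E\Gamma^2=\|\Lambda\|_\F^2$. Proposition~\ref{p:hyper} gives $\|\Gamma\|_{2m}\le(2m)^k\|\Lambda\|_\F$.

By \eqref{e:compositions}, $W$ is a sum of $2^{m-1}$ matrices $W_0\Sym$, with coefficients of size at most one, where
\[
W_0=\E\big[y(z^{\otimes l_0})^\sT\big]\otimes\E[z^{\otimes l_1}]^\sT\otimes\dots\otimes\E[z^{\otimes l_j}]^\sT .
\]
We compute
\[
W_0W_0^\sT=\E\big[y(a)y(a')^\sT\,\Gamma^{l_0}\big]\prod_{i=1}^j\E[\Gamma^{l_i}].
\]
Apply Bessel's inequality to the vector $y(a)\otimes y(a')$. This gives
\[
\|W_0W_0^\sT\|_\F\le\|\Gamma^{l_0}\|_2\prod_{i=1}^j\|\Gamma^{l_i}\|_1\le\|\Gamma\|_{2m}^m.
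\]
Multiplying by a projection does not increase a Schatten norm. So the Schatten $4$-norm of $W$ is at most $2^{m-1}\|\Gamma\|_{2m}^{m/2}$, and squaring proves the lemma.
\end{proof}

\subsection{Comparison with linear estimators}

\begin{proof}[Proof of Theorem~\ref{t:linear}]
We have $Y_i=\sum_sp_i(a_s)$, where $p_i(a)=\<\bm M_i,a^{\otimes k}\>$. Let $x(a)$ list an orthonormal basis of the span of the $p_i-\E p_i$ in $L^2$. It has at most $n$ coordinates, and if it has none the theorem is trivial. Replace $Y$ by $\sum_sx(a_s)$, which does not change the class of estimators. If $k$ is odd then $x(-a)=-x(a)$.

We apply Theorem~\ref{t:sums} to $X_s=x(a_s)$, with groups of size $g=\lfloor r/D^2\rfloor\ge r/(2D^2)$ and with $\beta=1/g$. Here $\Sigma_I=g\,\mathrm{Id}$ and $K^I_m=\kappa_m(x;x)$. Put
\[
\theta=2\sqrt n/g,\qquad b=4(2D)^k.
\]
For $C$ large, the hypothesis on $r$ gives $36D^4b^2\theta\le1$. We claim that $\|\Lambda_j\|_\F\le\theta$ for all $j$. First, $\|\Lambda_{D+1}\|_\F\le\theta/2$. If the claim holds at all levels above $j$, then summing \eqref{e:recursion} and using Lemma~\ref{l:frobenius} gives
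\[
\|\Lambda_j\|_\F\le\frac\theta2+D^2\sum_{m\ge2}(9D^2)^{m-1}(b\theta)^m
\le\frac\theta2+18D^4b^2\theta^2\le\theta .
\]

For $u\in\VV$, let $y_u(a)$ be $a^u$ minus its projection onto the span of the coordinates of $x$. The monomials $a^u$ are orthonormal. Hence $y=(y_u)_{u\in\VV}$ satisfies $\E[yy^\sT]\preceq\mathrm{Id}$ and $\E\|y\|^2\ge|\VV|-n$. The residual of the best affine estimator of $\bT_u$ is $R_u=\sum_sy_u(a_s)$. This proves the second inequality in \eqref{e:linear}.

Let $\Pi$ be the orthogonal projection in $L^2$ onto polynomials in $Y$ of degree at most $D$. Then
\[
r|\VV|\big(\mse_1(\VV)-\mse_D(\VV)\big)=\sum_{u\in\VV}\|\Pi R_u\|_2^2 .
\]
We have $\kappa_1(y_u;x)=\E[y_ux]=0$. For odd $k$, the symmetry $a\mapsto-a$ also gives $\kappa_2(y_u;x)=0$. Applying Theorem~\ref{t:sums} to each of the $r$ terms of $R_u$, we get
\[
\|\Pi R_u\|_2\le2r\sum_{m=m_0}^D\|\kappa_m(y_u;x)\|_{\Lambda_1}.
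\]
The trace of a $|\VV|\times|\VV|$ matrix is at most $|\VV|^{1/2}$ times its Frobenius norm. So Lemma~\ref{l:frobenius} gives
\[
\sum_{u\in\VV}\|\kappa_m(y_u;x)\|_{\Lambda_1}^2\le|\VV|^{1/2}(b\theta)^m .
\]
By Minkowski's inequality and $b\theta\le1/4$, it follows that
\[
\sum_{u\in\VV}\|\Pi R_u\|_2^2\le16r^2|\VV|^{1/2}(b\theta)^{m_0}.
\]
Since $b\theta\le CD^{k+2}\sqrt n/r$, the first inequality in \eqref{e:linear} follows.
\end{proof}

\subsection{The undercomplete regime}

\begin{lem}\label{l:under}
For gaussian components and $r\le d$, every design of size $n$ satisfies
\[
\mse_D\ge1-\frac{CDn}{rd}\,.
\]
\end{lem}

\begin{proof}
Let $A$ be the $d\times r$ matrix with columns $a_s$. View $\Psi=(\bT_u)_{u\in\UU}$ and $\Phi=(\Pi\bT_u)_{u\in\UU}$ as functions of $A$, with $\Pi$ as above. Put
\[
\mathcal E=\E\|\Phi\|^2=\E\<\Phi,\Psi\>=r|\UU|(1-\mse_D).
\]
The coordinates of $\Psi$ lie in the $k$-th Wiener chaos, and those of $\Phi$ have degree at most $kD$ in $A$. Expanding in Hermite polynomials, the Jacobians satisfy
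\[
\E\<\nabla\Phi,\nabla\Psi\>=k\mathcal E,\qquad\E\|\nabla\Phi\|_\F^2\le kD\mathcal E.
\]
Since $\Phi$ is a polynomial function of $Y\in\R^n$, the matrix $\nabla\Phi$ has rank at most $n$. Hence
\[
\<\nabla\Phi,\nabla\Psi\>\le\sqrt n\,\|\nabla\Phi\|_\F\|\nabla\Psi\|_\op,
\]
and the Cauchy--Schwarz inequality gives $\mathcal E\le(Dn/k)\,\E\|\nabla\Psi\|_\op^2$.

The derivative of $\bT$ in a direction $\dot A$ is a sum of $k$ tensors. Up to the order of the factors, each equals
\[
\big(\mathrm{Id}\otimes A^{\otimes(k-1)}\big)\sum_s\dot a_s\otimes e_s^{\otimes(k-1)},
\]
where $e_s$ is the standard basis of $\R^r$. This has norm at most $\|A\|_\op^{k-1}\|\dot A\|_\F$. So $\|\nabla\Psi\|_\op\le k\|A\|_\op^{k-1}$. For $r\le d$, the standard bound on the norm of a gaussian matrix gives $\E\|A\|_\op^{2k-2}\le Cd^{k-1}$. Thus $\mathcal E\le CDnd^{k-1}$, and the lemma follows from $|\UU|\ge(d/k)^k$.
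\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:design}(a)]
For $r\le d$, Lemma~\ref{l:under} gives $\mse_D\ge1-CDd^{-\epsilon}$. For $r>d$ we have $\sqrt n/r\le d^{-\epsilon/2}$, so Theorem~\ref{t:linear} applies when $D\le d^c$ and $c$ is small. Since $r^2\le C|\UU|$, it gives $\mse_D\ge1-CD^{2k+4}d^{-\epsilon}$. Both bounds are at least $1-d^{-c}$ for small $c$ and large $d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{c:block}]
Each entry indexed by $\VV$ is uncorrelated with every entry outside $[d_0]^3$, so $\mse_1(\VV)=1$. Put $\eta=D^{24}n/(d_0r^{4/3})$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial. As $d_0r^{4/3}\le r^2$, the hypothesis $r\ge CD^{12}\sqrt n$ of Theorem~\ref{t:linear} then holds. Using $|\VV|\ge(d_0/3)^3$, we obtain
\[
1-\mse_D(\VV)\le C\bigg(\frac{D^{10}n}{d_0r^{4/3}}\bigg)^{3/2}\le C\eta.\qedhere
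\]
\end{proof}

\section{Lower bound for random entries}\label{x:uniform}

Here $n$ may be much larger than $r^2$, so Theorem~\ref{t:linear} does not apply. We reveal the magnitudes of all coordinates and apply Theorem~\ref{t:sums} to the signs.

Write $a_i=\sigma_i|a_i|$, where the signs $\sigma_i$ are uniform and independent of the magnitudes, and put $\sigma^S=\prod_{i\in S}\sigma_i$. For $u\in[d]^k$, let $\odd(u)$ be the set of indices occurring an odd number of times in $u$. Then $a^u=\sigma^{\odd(u)}|a|^u$.

Let $\cS$ be the family of nonempty subsets of $[d]$ of size at most $k$; note that $|\cS|\le d^k$. For $S\in\cS$, let $q_S$ be the number of $u\in\ee$ with $\odd(u)=S$, and let $\cA=\{S\in\cS:q_S\ge1\}$. Put
\[
\rho_0=\frac{k!\,n}{d^{k/2}},\qquad\rho=\max\{1,\rho_0\},\qquad
\nu_S=\rho\,d^{-|S|/2},\qquad\lambda_S=\max\{1,\nu_S\}.
\]
At most $k!\,d^{(k-|S|)/2}$ tuples have odd set $S$. So the $q_S$ are independent binomial variables with
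\begin{equation}\label{e:qmean}
\E q_S\le\rho_0d^{-|S|/2}\le\nu_S .
\end{equation}
We have $\lambda_S\le\rho$ for all $S$, and $\lambda_S\le k!$ when $|S|=k$. Throughout this appendix, $d$ is large in terms of $k$.

\subsection{Counting lemmas}
For $S\in\cS$, let $\cC_m(S)$ be the set of sequences $\uS=(S_1,\dots,S_m)\in\cS^m$ such that
\begin{enumerate}[(i)]
\item the symmetric difference of $S_1,\dots,S_m$ is $S$;
\item every index in $(S_1\cup\dots\cup S_m)\setminus S$ lies in two \emph{unequal} sets of the sequence.
\end{enumerate}
These are rooted versions of the even covers of \cite{FKO06}. Let $\chi(S;\uS)$ be the joint cumulant of $(\sigma^S,\sigma^{S_1},\dots,\sigma^{S_m})$, divided by $m!$.

\begin{lem}\label{l:support}
We have $|\chi(S;\uS)|\le2^{m-1}$, and $\chi(S;\uS)=0$ unless $\uS\in\cC_m(S)$.
\end{lem}

\begin{proof}
The bound follows from \eqref{e:compositions}. If (i) fails, flipping a suitable sign preserves the law and negates the cumulant. If (ii) fails at an index $i\notin S$, then all sets of the sequence that contain $i$ equal one set $S'$. The variable $\sigma^{S'}$ is independent of the arguments that do not involve $\sigma_i$, and these include $\sigma^S$. A joint cumulant vanishes when its arguments split into two nonempty independent families.
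\end{proof}

\begin{lem}\label{l:count}
Let $p=\lceil(k+1)\log d\rceil$ and $B=e(4kpD)^k$. With probability at least $1-2/d$, for all $S\in\cS$ and $2\le m\le D$,
\begin{equation}\label{e:count}
q_S\le(\log d)^2\lambda_S,\qquad
N_m(S)\equiv\sum_{\uS\in\cC_m(S)\cap\cA^m}\ \prod_{j\le m}\lambda_{S_j}\le B^m\rho^{m-1}\lambda_S .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{e:qmean} and the Chernoff bound, the first inequality fails for some $S$ with probability at most $d^ke^{-(\log d)^2}\le1/d$. For the second we use the moment method of \cite{JOR04}. Let $\cB$ be a family of at most $(p-1)m$ sets with $\P(\cB\subseteq\cA)>0$. We claim that
\begin{equation}\label{e:conditional}
\E[N_m(S)\mid\cB\subseteq\cA]\le(4kpm)^{km}\rho^{m-1}\lambda_S.
\end{equation}

Call an index \emph{new} if it lies neither in $S$ nor in a member of $\cB$. At most $kpm$ indices are not new. Fix $\uS\in\cC_m(S)$, and let $\ell\le km$ be the number of new indices that it uses. Call a position $j$ \emph{free} if $\nu_{S_j}<1$ and $S_j\in\cB\cup\{S_1,\dots,S_{j-1}\}$.

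The contribution of $\uS$ to \eqref{e:conditional} is at most the product of $\nu_{S_j}$ over the positions that are not free. Indeed, the first occurrence of a set $S_j\notin\cB$ contributes
\[
\lambda_{S_j}\P(S_j\in\cA)\le\max\{1,\nu_{S_j}\}\min\{1,\nu_{S_j}\}=\nu_{S_j}.
\]
Any other position contributes $\lambda_{S_j}$, which is $1$ if the position is free and $\nu_{S_j}$ if it is not.

By (ii), each new index lies in two unequal sets outside $\cB$, and their first occurrences are not free. If some position is free, the contribution is therefore at most $\rho^{m-1}d^{-\ell}$. If no position is free, we also use (i), which gives $\sum_j|S_j|\ge2\ell+|S|$. The contribution is then at most $\rho^{m-1}\nu_Sd^{-\ell}$. In both cases it is at most $\rho^{m-1}\lambda_Sd^{-\ell}$.

There are at most $d^\ell$ choices of the new indices, and then at most $(2kpm)^{km}$ choices of $\uS$. Summing over the $km+1\le2^{km}$ values of $\ell$ proves \eqref{e:conditional}.

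Now expand all but one of the factors in a power of $N_m(S)$, and apply \eqref{e:conditional} to the remaining factor. By induction on the power, $\|N_m(S)\|_p$ is at most the right side of \eqref{e:conditional}. By Markov's inequality, the second bound in \eqref{e:count} fails for given $S$ and $m$ with probability at most $e^{-mp}$. Finally, $d^k\sum_{m\ge2}e^{-mp}\le1/d$.
\end{proof}

\begin{lem}\label{l:sparse}
Suppose $\rho_0\le\frac12(4kD)^{-k}$, and fix $S$ with $|S|=k$. The probability that $S$ is a symmetric difference of at most $D$ members of $\cA$ is at most $d^{-k/2}$.
\end{lem}

\begin{proof}
We may take the members to be distinct. Suppose that there are $m$ of them and that they use $\ell$ indices outside $S$. Then their sizes sum to at least $2\ell+k$. By \eqref{e:qmean}, they all lie in $\cA$ with probability at most $\rho_0^md^{-\ell-k/2}$. Counting sequences as in the last proof, with $p=1$, bounds the probability in question by
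\[
d^{-k/2}\sum_{m=1}^D(4km)^{km}\rho_0^m\le d^{-k/2}.\qedhere
\]
\end{proof}

\subsection{Estimation of an unrevealed entry}

\begin{ppn}\label{p:entry}
Fix $\ee$ satisfying \eqref{e:count}, and $u\in\UU$ with $\odd(u)\notin\cA$. Let $f$ be a polynomial of degree at most $D$ in the revealed entries, whose coefficients may depend on the magnitudes. If $r\le d^k$, then
\[
\frac1r\,\E\big[(f-\bT_u)^2\big]\ge1-(D\log d)^C\frac\rho r-\frac Cd\,.
\]
\end{ppn}

\begin{proof}
We may assume that
\begin{equation}\label{e:rlarge}
r\ge(D\log d)^{C_1}\rho
\end{equation}
for a large constant $C_1=C_1(k)$, since otherwise the claim is trivial. We may also assume $\cA\ne\varnothing$, since otherwise $f$ is a function of the magnitudes and is uncorrelated with $\bT_u$.

\smallskip\noindent\emph{Step 1: the conditional model.}
For $S\in\cA$, let $x_S(a)$ list an orthonormal basis of the span in $L^2$ of the monomials $a^v$ with $v\in\ee$ and $\odd(v)=S$. It has at most $q_S$ coordinates, and
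\[
x_S(a_s)=\sigma_s^Sz_{S,s},\qquad z_{S,s}=x_S(|a_s|).
\]
Let $X_s=(x_S(a_s))_{S\in\cA}$. Conditionally on the magnitudes, the $X_s$ are independent and centered. Every revealed entry is then an affine function of $Y=\sum_sX_s$, because entries with empty odd set are constant.

For each $t\le r$, choose groups inside $[r]\setminus\{t\}$, of size $g=\lfloor(r-1)/D^2\rfloor\ge r/(2D^2)$. Take $\beta=2/g$, and form the matrices of Section~\ref{s:sums} for the conditional law. We use pseudo-inverses so that they are always defined, and we omit their dependence on $t$ from the notation.

The matrix $\Sigma_I$ is block diagonal, with blocks $\Sigma_{I,S}=\sum_{s\in I}z_{S,s}z_{S,s}^\sT$. The $(S,\uS)$ block of $K^I_m$ is
\begin{equation}\label{e:block}
\chi(S;\uS)\,\Sigma_{I,S}^{-1}\sum_{s\in I}z_{S,s}\big(z_{S_1,s}\otimes\dots\otimes z_{S_m,s}\big)^\sT .
\end{equation}
For each $\uS$, at most one $S$ gives a nonzero block, by Lemma~\ref{l:support}. It follows from \eqref{e:recursion} that every $\Lambda_j$ is block diagonal. We call its blocks $\Lambda_{j,S}$.

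\smallskip\noindent\emph{Step 2: typical magnitudes.}
We claim that with probability at least $1-d^{-2}$ the following hold, for all $t\le r$ and $S\in\cA$:
\begin{align}
\Sigma_{I,S}&\succeq(g/2)\,\mathrm{Id}&&\text{for every group }I;\label{e:good1}\\
z_{S,s}^\sT\Lambda_{j+1,S}\,z_{S,s}&\le L\tr\Lambda_{j+1,S}&&\text{if $s\in I(j,i)$ for some $i$, or if $(j,s)=(0,t)$.}\label{e:good2}
\end{align}
The matrix $\Lambda_{j+1}$ depends only on the groups at levels above $j$. So in \eqref{e:good2} it is independent of $a_s$. Given this matrix, the left side equals $\|\Lambda_{j+1,S}^{1/2}x_S(a_s)\|^2$, which has mean $\tr\Lambda_{j+1,S}$. By \eqref{e:tail}, each instance of \eqref{e:good2} fails with probability at most $e^{-(\log d)^2}$.

For \eqref{e:good1}, let $Z_s=z_{S,s}z_{S,s}^\sT\Ind{\|z_{S,s}\|^2\le Lq_S}$. For a unit vector $v$, the Cauchy--Schwarz inequality, Proposition~\ref{p:hyper} and \eqref{e:tail} give
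\[
\E[v^\sT Z_sv]\ge1-3^ke^{-(\log d)^2/2}\ge3/4.
\]
By Proposition~\ref{p:chernoff}, each instance of \eqref{e:good1} fails with probability at most $q_Se^{-g/(24Lq_S)}$. Since $q_S\le\rho(\log d)^2$, this is at most $d^ke^{-(\log d)^2}$ by \eqref{e:rlarge}. There are at most $2d^{3k}$ instances in all, and the claim follows.

\smallskip\noindent\emph{Step 3: traces.}
Fix magnitudes satisfying \eqref{e:good1} and \eqref{e:good2}. Put
\[
\theta=4(\log d)^2/g,\qquad b=4LB.
\]
By \eqref{e:rlarge} we have $36D^4b^2\rho\theta\le1$. We claim that $\tr\Lambda_{j,S}\le\theta\lambda_S$ for all $j$ and all $S\in\cA$. At the top level, $\tr\Lambda_{D+1,S}\le\beta q_S\le\theta\lambda_S/2$.

Suppose that the claim holds at all levels above $j$, and let $I=I(j,i)$. Let $Q$ and $W_{\uS}$ be the matrices whose columns, indexed by $s\in I$, are respectively
\[
z_{S,s}\qquad\text{and}\qquad\bigotimes_{l\le m}\Lambda_{j+1,S_l}^{1/2}z_{S_l,s}.
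\]
Since $QQ^\sT=\Sigma_{I,S}$, \eqref{e:good1} gives $\|\Sigma_{I,S}^{-1}Q\|_\op^2\le2/g$. By \eqref{e:good2}, $\|W_{\uS}\|_\F^2\le g\prod_l(L\theta\lambda_{S_l})$. Using \eqref{e:block}, Lemma~\ref{l:support} and \eqref{e:count}, the $S$ block of $K^I_m\Lambda_{j+1}^{\otimes m}(K^I_m)^\sT$ has trace
\[
\sum_{\uS\in\cA^m}\chi(S;\uS)^2\big\|\Sigma_{I,S}^{-1}QW_{\uS}^\sT\big\|_\F^2
\le(4L\theta)^mN_m(S)\le(b\theta)^m\rho^{m-1}\lambda_S .
\]
The same bound holds for the groups at higher levels. Summing \eqref{e:recursion} gives
\[
\frac{\tr\Lambda_{j,S}}{\lambda_S}\le\frac\theta2+D^2\sum_{m\ge2}(9D^2\rho)^{m-1}(b\theta)^m
\le\frac\theta2+18D^4b^2\rho\theta^2\le\theta .
\]

\smallskip\noindent\emph{Step 4: the target.}
Now let $S=\odd(u)$ and $w_t=|a_t|^u$, so that $a_t^u=w_t\sigma_t^S$. We continue to work conditionally on the magnitudes. Since $S\notin\cA$, we have $\kappa_1(a_t^u;X_t)=0$. For $2\le m\le D$, the case $(j,s)=(0,t)$ of \eqref{e:good2} gives
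\[
\|\kappa_m(a_t^u;X_t)\|_{\Lambda_1}^2\le w_t^2(4L\theta)^mN_m(S)\le k!\,w_t^2(b\theta)^m\rho^{m-1}.
\]
Apply Theorem~\ref{t:sums} for each $t$, with the groups chosen for that $t$. As $b\theta\rho\le1/4$,
\[
|\E[\bT_uf]|\le4\sqrt{k!\rho}\;b\theta\,\|f\|_2\sum_{t\le r}w_t\le\sqrt\eta\,\|f\|_2\|w\|,
\qquad\eta=16\,k!\,b^2\theta^2\rho r .
\]
The conditional second moment of $\bT_u$ is $\|w\|^2$. So the conditional error of $f$ is at least $(1-\eta)\|w\|^2$. Moreover $\eta\le(D\log d)^C\rho/r$.

It remains to average over the magnitudes. We have $\E\|w\|^2=r$ and $\E\|w\|^4\le3^kr^2$. Hence the exceptional event of Step~2 contributes at most $3^{k/2}r/d$ to $\E\|w\|^2$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}(a)]
Fix $u\in\UU$, and let $S=\odd(u)$.

Suppose first that $\rho_0\le\frac12(4kD)^{-k}$. Flipping coordinate $i$ in every component negates exactly those entries whose odd set contains $i$. So, given the magnitudes, a product of revealed entries is uncorrelated with $\bT_u$ unless their odd sets have symmetric difference $S$. By Lemma~\ref{l:sparse}, with probability at least $1-d^{-k/2}$ no polynomial of degree at most $D$ improves on the zero estimator. This implies \eqref{e:uniform}.

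Otherwise $\rho\le2(4kD)^k\rho_0$. With probability at least $(1-\delta)^{k!}-2/d$, both $S\notin\cA$ and \eqref{e:count} hold. Proposition~\ref{p:entry} then gives \eqref{e:uniform}, after increasing $C$.
\end{proof}

\section{Analysis of network contractions}\label{x:networks}

\subsection{Error of a general network}
For a set $F$ of edges of $H$, let $\comp(F)$ be the number of connected components of $H-F$. Let $\iso(F)$ be the number of these that are single vertices.

\begin{lem}\label{l:network}
Let $\bT$ satisfy Assumption~\ref{a:model}. Suppose that the entries used by Algorithm~\ref{alg} are revealed independently with probability $\delta\in(0,1]$. Then
\begin{equation}\label{e:network}
\frac1r\,\E\big[(\hbT_u-\bT_u)^2\big]\le\sum_{F\ne\varnothing}
\frac{3^{|F|}\,r^{\comp(F)-1}}{\delta^{\iso(F)}\prod_{e\in F}|J_e|}\,.
\end{equation}
\end{lem}

\begin{proof}
Expanding $\prod_v\bT_{i(v)}$ assigns a component $s_v\in[r]$ to each vertex. In $\E[\bT_u\prod_v\bT_{i(v)}]$, each label occurs exactly twice. A term is therefore nonzero only if $s_v=s_w$ along every edge $vw$, and if this common value is the component chosen in $\bT_u$. Hence $\E[\hbT_u\bT_u]=r$, and the error equals $\E[\hbT_u^2]-r$.

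Take two independent uniform labelings $i,i'$, and let $F=\{e:i_e=i'_e\}$. A given $F$ arises with probability at most $\prod_{e\in F}|J_e|^{-1}$. The tuples $i(v)$ and $i'(w)$ coincide exactly when $v=w$ and all edges at $v$ lie in $F$. So the expectation over $\ee$ contributes the factor $\delta^{-\iso(F)}$.

Expand $\E\prod_v\bT_{i(v)}\bT_{i'(v)}$ over pairs of assignments $(s,s')$. Each term factors over the legs and edges:
\begin{itemize}
\item a leg at $v$ contributes $\Ind{s_v=s'_v}$;
\item an edge $vw\notin F$ contributes $\Ind{s_v=s_w,\ s'_v=s'_w}$;
\item an edge $vw\in F$ contributes a number in $[0,3]$, which is zero unless every value occurs an even number of times among $s_v,s_w,s'_v,s'_w$.
\end{itemize}
In a nonzero term, the equality $s_v=s'_v$ holds at the legs and propagates along every edge. Thus $s=s'$, and $s$ is constant on the components of $H-F$. The expectation is therefore at most $3^{|F|}r^{\comp(F)}$. The case $F=\varnothing$ contributes at most $r$ to $\E[\hbT_u^2]$, and \eqref{e:network} follows.
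\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{c:block}]
Let $H$ be a triangle with one leg at each vertex. Take three disjoint sets $J_e\subseteq[d]\setminus[d_0]$ of size $m=\lceil\alpha r^{2/3}\rceil\le2\alpha r^{2/3}$. All targets in $\VV$ together use at most $3d_0m^2$ entries. By \eqref{e:network} with $\delta=1$, the error is at most $9/m+27r/m^2+27r^2/m^3\le63/\alpha$.
\end{proof}

\subsection{Random entries}

\begin{proof}[Proof of Theorem~\ref{t:uniform}(b)]
Take a graph $\cG$ from Proposition~\ref{p:graphs} on $h+1$ vertices, with $h\ge2+k/(2\epsilon)$. Delete one vertex, and turn its edges into legs. The result $H$ is connected, so it is a network. Choose the sets $J_e$ of equal size, as large as possible. Their size is at least a constant times $d$. In this proof, constants may depend on $\epsilon$.

At least $k$ edges of $\cG$ leave each component of $H-F$. Hence $k\,\comp(F)\le2|F|+k$, that is,
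\[
|F|\ge k(\comp(F)-1)/2.
\]
Put $\eta=r/(\delta d^{k/2})=rd^{k/2}/n\le d^{-\epsilon}$. There are three kinds of terms in \eqref{e:network}.

If $\comp(F)=1$, the term is $O(1/d)$. If $\comp(F)\ge2$ and $\iso(F)<\comp(F)$, it is $O(\eta^{\comp(F)-1})=O(\eta)$. Otherwise $\iso(F)=\comp(F)=h$, and the term is $O(\delta^{-1}\eta^{h-1})$. This is again $O(\eta)$, because $\delta^{-1}\le d^{k/2}\le\eta^{2-h}$. The number of terms is bounded, so the claim holds with $D_0=h$.
\end{proof}

\subsection{Chosen entries}

\begin{lem}\label{l:core}
For each $p\ge1$ there is a simple graph $H_0$ with $k(k-1)$ vertices of degree $k-1$, and all other vertices of degree $k$, such that for every edge set $F$ the number of components of $H_0-F$ is at most
\[
1+2|F|/k+k\,\Ind{|F|>p}.
\]
\end{lem}

\begin{proof}
Let $\ell=\binom k2$ and $\Delta=2(p+\ell)/c_k$. Take $\cG$ from Proposition~\ref{p:graphs}, large enough to contain a set $M$ of $\ell$ edges at pairwise distance greater than $\Delta$. Let $H_0=\cG-M$.

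If $H_0-F$ has at least two components, then at least $k$ edges of $F\cup M$ leave each of them. So there are at most $2(|F|+\ell)/k$ components. This settles the case $|F|>p$.

Suppose $|F|\le p$. Set aside one largest component of $H_0-F$, and call the others \emph{small}. Each small component contains at most half of the vertices. By expansion, their total size is at most $2(p+\ell)/c_k=\Delta$. Consider the subgraph of $\cG$ induced on their union, and call its connected components \emph{clusters}. A cluster has at most $\Delta$ vertices, so it meets at most one edge of $M$.

Let a cluster consist of $j$ small components. These components and the complement of the cluster partition the vertices into $j+1$ nonempty parts. At least $k(j+1)/2$ edges of $\cG$ join different parts. All of them meet the cluster and lie in $F\cup M$, so at least $kj/2$ of them lie in $F$. No edge meets two clusters. Summing over the clusters, there are at most $2|F|/k$ small components.
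\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:design}(b)]
Let $\eta=\epsilon/(2k)$ and $p=\lceil k^2/(2\eta)\rceil$, and take $H_0$ from Lemma~\ref{l:core}. It is connected, by the case $F=\varnothing$. Add $k$ new vertices. Give each of them one leg and join it to $k-1$ of the vertices of degree $k-1$, using each such vertex once. This is our network $H$.

Give weight $\omega_e=2/k$ to the edges of $H_0$, and weight $\omega_e=1/(k-1)$ to the new edges. In $H-F$, a new vertex adds a component only if all of its $k-1$ edges lie in $F$. Lemma~\ref{l:core} therefore gives
\begin{equation}\label{e:strength}
\comp(F)-1\le\sum_{e\in F}\omega_e+k\,\Ind{|F|>p}.
\end{equation}

Fix disjoint sets $J'_e\subseteq[d]$ of sizes $\lceil r^{\omega_e}d^\eta\rceil+k$. This is possible for large $d$, because $r^{\omega_e}d^\eta\le d^{1-2\epsilon/k+\eta}=o(d)$. For each vertex of $H$, reveal every entry obtained by labeling its edges from the sets $J'_e$ and its leg, if any, from $[d]$. A vertex of $H_0$ requires $O(r^2d^{k\eta})$ entries, and a new vertex requires $O(rd^{1+k\eta})$. The total is at most $d^\epsilon r\max\{r,d\}$ for large $d$.

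For a target $u\in\UU$, run Algorithm~\ref{alg} with $\delta=1$ and $J_e=J'_e\setminus\{u_1,\dots,u_k\}$. By \eqref{e:strength}, the term of \eqref{e:network} indexed by $F$ is at most
\[
3^{|F|}\,r^{k\Ind{|F|>p}}\,d^{-\eta|F|}\le3^{|F|}d^{-\eta},
\]
since $r^k\le d^{k^2/2}\le d^{\eta p}$. The network depends only on $k$ and $\epsilon$. Hence the error is $O(d^{-\eta})$, the degree is constant, and the sum in Algorithm~\ref{alg} has polynomially many terms.
\end{proof}

\end{document}
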